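\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Le}{Lemma}
\newtheorem{Pro}{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\title{Null controllability of evolution equation governed by hypergraph Laplacian with generic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation governed by the set-valued hypergraph $p$-Laplacian, without external force, when the values at some vertices are prescribed as controls. We prove that for every connected hypergraph, every $p>1$ and all weights outside a proper algebraic set, each initial state can be steered exactly to zero, in any given time, by a Lipschitz control at any one vertex. Some condition on the weights is necessary. The result includes hypergraphs in which two uncontrolled vertices lie in the same hyperedges, although their clique expansions with exponents $p,q\geq2$ are not null controllable for any weights. For $p>2$ and arbitrary weights, we obtain approximate null controllability. In the appendix, we characterize approximate controllability to arbitrary states by a two-coloring condition when each hyperedge has its own single controlled vertex, and we deduce that this property is coNP-hard to decide.
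\end{abstract}

\section{Introduction}

\subsection{Hypergraph Laplacian and its Background}

A \emph{weighted hypergraph} $G=(V,E,w)$ consists of a vertex set $V=\{1,\dots,N\}$, a family $E$ of subsets of $V$ with at least two elements, and weights $w:E\to(0,\infty)$. Throughout this paper $G$ is \emph{connected}, that is, any two vertices are joined by a chain of intersecting hyperedges. We write $w(E'):=\sum_{e\in E'}w(e)$ for $E'\subset E$. The indicator vector of $S\subset V$ is $\one_S$, and $\one_i:=\one_{\{i\}}$.

For $p>1$ and $x\in\R^N$, put
\[
f_e(x):=\max_{i\in e}x_i-\min_{i\in e}x_i,\qquad
\varphi(x):=\frac1p\sum_{e\in E}w(e)f_e(x)^p .
\]
Let $e^+(x)$ and $e^-(x)$ be the sets of vertices at which this maximum and this minimum are attained. The \emph{hypergraph $p$-Laplacian} is the subdifferential $\partial\varphi$. The set $\partial\varphi(x)$ consists of the vectors
\begin{equation}\label{sub}
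\eta=\sum_{e\in E}w(e)f_e(x)^{p-1}b_e,\qquad
b_e\in\conv\{\one_i-\one_j;\ i\in e^+(x),\ j\in e^-(x)\}.
\end{equation}
This operator comes from the spectral theory of hypergraphs \cite{CLTZ,Y}, and its evolution equation was studied by Ikeda and Uchida \cite{IU}. Only the hottest and the coldest vertices of a hyperedge exchange heat. In particular, two different values can meet in finite time and remain equal afterwards.

\subsection{Setting of Controllability Problem}

Let $N=n+m$ with $n,m\geq1$. The vertices in $I=\{1,\dots,n\}$ are \emph{free} and those in $B=V\setminus I$ are \emph{controlled}. Let $\R^B$ be the space of vectors supported in $B$, let $H$ be the orthogonal projection onto it, and put $Q:=\mathrm{id}-H$. For a control $a:[0,T]\to\R^B$ with $a(0)=Hx_0$, we consider
\begin{equation}\label{P}\tag{P}
Qx'(t)+Q\eta(t)=0,\quad \eta(t)\in\partial\varphi(x(t)),\quad Hx(t)=a(t),\quad x(0)=x_0 .
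\end{equation}
Fukao, Ikeda and Uchida introduced this problem and proved that it has a unique solution in $W^{1,2}(0,T;\R^N)$ for each $a\in W^{1,2}$ \cite[Theorem 3.1]{FIU1}. In \cite{FIU2} they studied the minimization of a tracking cost by means of the \emph{clique expansion}, in which $\varphi$ is replaced by
\begin{equation}\label{clique}
\varphi_q(x):=\frac1p\sum_{e\in E}w(e)\Big(\sum_{i,j\in e,\ i<j}|x_i-x_j|^q\Big)^{p/q}.
\end{equation}
They also suggested grouping the vertices according to how easily they are controlled. This leads to the question of whether the equation is controllable at all, which is the subject of the present paper.

We call \eqref{P} \emph{null controllable in time $T$} if for every $x_0\in\R^N$ there is a Lipschitz control with $x(T)=0$. Dissipation alone does not give this. With $a=0$, a nonzero solution never reaches zero if $p\geq2$, and its extinction time is unbounded in $x_0$ if $p<2$.

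For usual graphs and $p=2$ the problem is linear. Symmetries that fix the controlled vertices prevent controllability \cite{RJME}, while connected graphs are controllable for generic weights \cite{GR}. The obstruction by symmetry extends to smooth nonlinear networks \cite{AG}. The works \cite{CSBR,PMC} on controllability of hypergraphs concern a different model, given by polynomial vector fields.

These results do not apply to \eqref{P} on a general hypergraph. The vector field is discontinuous, and a vertex whose value is extreme in none of its hyperedges does not move. There may also be far fewer weights than vertices, and generic weights need not remove the symmetries. Indeed, two free vertices that lie in the same hyperedges are interchangeable for all weights. To our knowledge, no controllability theorem for the set-valued operator \eqref{sub} was known.

\subsection{Main Results}

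For $p\neq2$, we use the following condition on the weights:
\begin{equation}\label{NR}
\frac{w(E_1)}{k_1}\neq\frac{w(E_2)}{k_2}\quad
\begin{array}{l}\text{for all disjoint nonempty }E_1,E_2\subset E\\ \text{and all }k_1,k_2\in\{1,\dots,N\}.\end{array}
\end{equation}
It excludes finitely many hyperplanes. For $p=2$, we use a nonzero polynomial $\mathcal P$ in the weights, defined after Lemma \ref{Kalman}. It has rational coefficients and depends only on $N$ and $E$.

\begin{Th}\label{main}
Let $G$ be connected and $p>1$. Assume \eqref{NR} if $p\neq2$, and $\mathcal P(w)\neq0$ if $p=2$. Then \eqref{P} is null controllable in every time $T>0$. If $p=2$, there are constants $C,k$ such that for $T\leq1$ the control can be chosen with $\|a'\|_{L^\infty}\leq CT^{-k}\|x_0\|$.
\end{Th}

Thus, for almost all weights, any single vertex can bring the whole hypergraph to rest in an arbitrarily short time. Since $\varphi$ is invariant under the addition of constants, the target $0$ may be replaced by any constant state. The hypothesis on the weights cannot be omitted, and the theorem fails for the clique expansion (Remarks \ref{rem1} and \ref{rem2}).

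We do not determine exactly which exceptional weights give null controllability. The next two results, however, hold for all weights. Let $D_k$ be the set of vertices at distance $k$ from $B$, where distance is the least number of hyperedges in a connecting chain.

\begin{Th}\label{layer}
Let $G$ be connected, $1<p\leq2$ and $m=1$. Assume that each nonempty $D_k$ with $k\geq1$ is connected by the sets $e\cap D_k$, where $e$ runs over the hyperedges meeting $D_{k-1}$. Then the conclusions of Theorem \ref{main} hold for all weights.
\end{Th}

An example is the hypergraph of unit squares of a rectangular grid, controlled at a corner. For linear networks, the distance layers give a lower bound for the dimension of the controllable subspace \cite{ZCC}. Here each layer can be collapsed to a single value.

\begin{Th}\label{reset}
Let $G$ be connected, with arbitrary weights, and let $p>2$. For all $T,\varepsilon>0$ there is one Lipschitz control $a$, with $a(0)=a(T)=0$, such that $\|x(T)\|\leq\varepsilon$ for every initial state with $Hx_0=0$.
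\end{Th}

In Section 2 we show, by the Borsuk--Ulam theorem, that every state reachable from zero can be steered back to zero. In Section 3 we treat $p>2$ by constructing a set of reachable states which absorbs nearby solutions in finite time. In Section 4 we treat $p\leq2$ by oscillating controls, which merge groups of vertices and then use each group as a new control. Theorem \ref{reset} is proved in Section 5. The Appendix deals with arbitrary targets, for which the answer is quite different.

Several ideas come from classical control theory. The role of oddness goes back to Brunovsk\'y \cite{Br}. Generating new directions by large translations is the saturation method of Jurdjevic and Kupka \cite{JK} and of Agrachev and Sarychev \cite{AS}; we add to it the irreversible merging of vertices. The iteration for $p=2$ follows the pattern of Lebeau and Robbiano \cite{LR}. The use of large trajectories from zero to zero is Coron's return method \cite{C}, which was applied to slow diffusion in \cite{CDDM}.

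\section{Basic Properties of Controlled Equation}

\subsection{Comparison and Scaling}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The letters $C,c$ denote positive constants that may change from line to line. Products of vectors and scalar functions of vectors are taken coordinatewise.

The first lemma is the standard complete accretivity inequality (cf.\ \cite{BC}).

\begin{Le}\label{comp}
If $\chi:\R\to\R$ is nondecreasing, $\eta\in\partial\varphi(x)$ and $\bar\eta\in\partial\varphi(\bar x)$, then
\begin{equation}\label{acc}
(\eta-\bar\eta)\cdot\chi(x-\bar x)\geq0 .
\end{equation}
Consequently, let $x,\bar x$ solve \eqref{P} with possibly different data, and let $\kappa\in\R$. If $x-\bar x\leq\kappa$ holds on $V$ at $t=0$ and on $B$ at all times, then it holds on $V$ at all times.
\end{Le}

\begin{proof}
It suffices to consider one hyperedge, with $b_e=\one_i-\one_j$ and $\bar b_e=\one_k-\one_l$ as in \eqref{sub}. Put $d=x-\bar x$, $f=f_e(x)$ and $\bar f=f_e(\bar x)$. We have $d_i\geq d_k$ and $d_j\leq d_l$, so that
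\[
\beta:=\chi(d_i)-\chi(d_j)\ \geq\ \bar\beta:=\chi(d_k)-\chi(d_l).
\]
If $f\geq\bar f$, then $d_i-d_j\geq f-\bar f\geq0$ and $\beta\geq0$. If $f<\bar f$, then $d_k-d_l\leq f-\bar f<0$ and $\bar\beta\leq0$. In both cases $f^{p-1}\beta\geq\bar f^{p-1}\bar\beta$, which proves \eqref{acc}. For the second assertion, take $\chi(s)=(s-\kappa)_+$. Then \eqref{acc} shows that $\|(x-\bar x-\kappa)_+\|^2$ is nonincreasing.
\end{proof}

A \emph{move} is a Lipschitz function $u:[0,\tau]\to\R^B$ with $u(0)=0$. We call $\tau$ its \emph{duration} and its Lipschitz constant for $\|\cdot\|_\infty$ its \emph{slope}. Let $\Phi_u(y):=x(\tau)$, where $x$ solves \eqref{P} with $x_0=y$ and $a=Hy+u$. Concatenation of moves corresponds to composition of these maps. The move $u=0$ of duration $\tau$ is called a \emph{wait}, and its map is denoted by $\Theta_\tau$. Lemma \ref{comp} gives
\begin{equation}\label{nonexp}
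\|\Phi_u(y)-\Phi_u(\bar y)\|_\infty\leq\|y-\bar y\|_\infty,\qquad
\|x(t)\|_\infty\leq\max\Big\{\|x_0\|_\infty,\ \sup_s\|a(s)\|_\infty\Big\}.
\end{equation}

Since $\partial\varphi$ is odd and homogeneous, if $x$ is a solution, then so is
\begin{equation}\label{scale}
t\mapsto\lambda x(|\lambda|^{p-2}t),\qquad\lambda\in\R\setminus\{0\},
\end{equation}
with the correspondingly scaled data. By connectedness and homogeneity,
\begin{equation}\label{poin}
\eta\cdot x=p\varphi(x)\geq c\|x\|^p\qquad\text{if }Hx=0,\ \eta\in\partial\varphi(x).
\end{equation}
We shall also use the directional derivative
\begin{equation}\label{psi}
\psi_\xi(y):=\max_{g\in\partial\varphi(\xi)}g\cdot y
=\sum_{e\in E}w(e)f_e(\xi)^{p-1}\Big(\max_{e^+(\xi)}y-\min_{e^-(\xi)}y\Big).
\end{equation}

\subsection{Return to the Origin}

Let $\mathcal N$ be the set of all $y\in\R^N$ such that $\Phi_u(y)=0$ for some move $u$. The following fact needs no assumption on the weights.

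\begin{Pro}\label{return}
$\Phi_u(0)\in\mathcal N$ for every move $u$.
\end{Pro}

\begin{proof}
Let $X:=\R^N\setminus\mathcal N$. Then $0\notin X$, and $\lambda X=X$ for $\lambda\neq0$ by \eqref{scale}. Moreover, every move maps $X$ into $X$.

Suppose that $z:=\Phi_u(0)\in X$, and let $\tau$ be the duration of $u$. Consider first the maps $y\mapsto\Phi_{u|_{[0,s]}}(y)$, with $s$ going from $0$ to $\tau$, and then the maps $y\mapsto\Phi_u(\lambda y)$, with $\lambda$ going from $1$ to $0$. All of them send $X$ into $X$. By \eqref{nonexp}, they form a homotopy from the identity to the constant $z$. Hence $X$ is contractible.

The map $\pm1\mapsto\pm z$ is an odd map $\mathbb S^0\to X$. By contractibility, any continuous odd map $\mathbb S^k\to X$ extends continuously to the upper hemisphere of $\mathbb S^{k+1}$. It then extends to the lower hemisphere by oddness. Inductively we obtain a continuous odd map $\mathbb S^N\to\R^N\setminus\{0\}$, which contradicts the Borsuk--Ulam theorem.
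\end{proof}

\section{Null Controllability for $p>2$}

In this section we assume $p>2$ and \eqref{NR}.

\subsection{Heating from the Zero State}

A \emph{heating solution} is a solution with $x_0=0$ and $a=\alpha\one_B$, where $\alpha(0)=0$ and $1\leq\alpha'\leq2$. By Lemma \ref{comp}, it satisfies $0\leq x(t)\leq\alpha(t)$. Comparison with $x(\cdot+s)$ shows that every coordinate is nondecreasing. Let $\mathcal R$ be the set of all values of heating solutions at positive times.

\begin{Le}\label{heat}
Let $z\in\mathcal R$, and let $V_0,\dots,V_r$ be its level sets, in decreasing order of value. Then $V_0=B$. For each $l\geq1$ there is $e\in E$ with $f_e(z)>0$ and $e^-(z)\subset V_l$.
\end{Le}

\begin{proof}
Let $z=x(t_0)$. A free vertex $i$ gains heat only through hyperedges with $i\in e^-(x)$. Thus $\delta:=\alpha-x_i\geq0$ satisfies $\delta'\geq1-w(E)\delta^{p-1}$. It follows that $\delta>0$ at positive times, so $V_0=B$.

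Suppose that the second assertion fails for $l$. Then every hyperedge meeting $V_l$ either lies in $V_l$ or contains a vertex of a lower level. If $l=r$, this contradicts connectedness.

If $l<r$, choose $\kappa>0$ strictly between the values of $z$ on $V_{l+1}$ and on $V_l$, and put $v(t):=\one_{V_l}(x(t)-\kappa)_+$ for $t\leq t_0$. We check that $b_e\cdot v(t)\geq0$ for every $b_e$ associated with $x(t)$ in \eqref{sub}. This is clear if $e\subset V_l$ or $e\cap V_l=\emptyset$. Otherwise $\min_e x(t)\leq\min_e z<\kappa$, so the nonnegative vector $v(t)$ vanishes on $e^-(x(t))$. Hence $\frac12(\|v\|^2)'=-\eta\cdot v\leq0$. This contradicts $v(0)=0\neq v(t_0)$.
\end{proof}

Choose $z^*\in\mathcal R$ with the largest possible number of level sets, and let $V_0,\dots,V_r$ denote these sets from now on. Let $\Delta$ be the space of vectors constant on each $V_l$, with coordinates $y_0,\dots,y_r$. Put
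\[
\Omega:=\{y\in\Delta;\ y_0>\dots>y_r\}.
\]
Strict inequalities persist near $z^*$, and no element of $\mathcal R$ has more level sets. Therefore $z^*$ has an open neighborhood $U$ in $\R^N$ with
\begin{equation}\label{stay}
U\cap\mathcal R\subset\Omega .
\end{equation}

The sets $e^\pm=e^\pm(y)$ are the same for all $y\in\Omega$. For $j<l$, put
\[
E_{jl}:=\{e\in E;\ e^+\subset V_j,\ e^-\subset V_l\},\qquad w_{jl}:=w(E_{jl}).
\]
Summing \eqref{P} over $V_l$, we see that a solution staying in $\Omega$ satisfies $y_0'=\alpha'$ and, for $l\geq1$,
\begin{equation}\label{quot}
y_l'=F_l(y):=\frac1{\#V_l}\Big(\sum_{j<l}w_{jl}(y_j-y_l)^{p-1}-\sum_{j>l}w_{lj}(y_l-y_j)^{p-1}\Big).
\end{equation}

\subsection{An Open Set of Reachable States}

We use two classical facts. Let $\mathfrak g$ be the Lie algebra generated by a family of real analytic vector fields on a manifold, and put $\mathfrak g(y):=\{Y(y);\ Y\in\mathfrak g\}$.
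\begin{itemize}
\item (Nagano \cite{Na}) The manifold is partitioned into immersed submanifolds whose tangent space at each point $y$ is $\mathfrak g(y)$.
\item (Krener \cite{Kr}) If $\mathfrak g(y)$ is everywhere the whole tangent space, then the set reachable from any given point by finitely many forward arcs of the given fields has nonempty interior.
\end{itemize}

\begin{Le}\label{open}
The set $U\cap\mathcal R$ contains a nonempty open subset $O$ of $\Delta$.
\end{Le}

\begin{proof}
Let $F:=\sum_{l\geq1}F_l\partial_l$, and let $\mathfrak g$ be generated on $\Omega$ by $F+\partial_0$ and $F+2\partial_0$. Let $\mathfrak h$ be the space of analytic fields $Y$ with $Y(y)\in\mathfrak g(y)$ for all $y\in\Omega$. By Nagano's theorem, $\mathfrak h$ is a Lie algebra. It contains $F$ and $\partial_0$, as well as every analytic pointwise limit of its elements.

Assume that $\partial_0,\dots,\partial_{k-1}\in\mathfrak h$ with $1\leq k\leq r$, and put $\nu:=\partial_0+\dots+\partial_{k-1}$. For $y\in\Omega$ and $s\geq0$ we have $y+s\nu\in\Omega$. The curve $s\mapsto F(y+s\nu)$ is analytic, and its derivatives at $0$ are the vectors $(\operatorname{ad}\nu)^iF(y)\in\mathfrak g(y)$. Hence the whole curve lies in $\mathfrak g(y)$. Differentiating it and removing the first $k$ components, we obtain
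\[
Y_s:=\sum_{l\geq k}\frac1{\#V_l}\sum_{j<k}w_{jl}(s+y_j-y_l)^{p-2}\,\partial_l\in\mathfrak h .
\]
Put $\omega_l:=\sum_{j<k}w_{jl}/\#V_l$. For a constant field $\zeta=\sum_{l\geq k}\zeta_l\partial_l$ we have, as $s\to\infty$,
\[
s^{2-p}Y_s\to\sum_{l\geq k}\omega_l\partial_l,\qquad
s^{3-p}[\zeta,Y_s]\to(2-p)\sum_{l\geq k}\omega_l\zeta_l\partial_l .
\]
Therefore $\sum_{l\geq k}\rho(\omega_l)\partial_l\in\mathfrak h$ for every polynomial $\rho$ with $\rho(0)=0$. Lemma \ref{heat} gives $\omega_k>0$, and \eqref{NR} gives $\omega_l\neq\omega_k$ for $l>k$. Interpolation now yields $\partial_k\in\mathfrak h$. By induction, $\mathfrak g$ has full rank on $\Omega$.

Apply Krener's theorem on $U\cap\Omega$. It gives a nonempty open set $O$ whose points are reached from $z^*$ by trajectories of \eqref{quot} which stay in $U\cap\Omega$ and have $\alpha'\in\{1,2\}$. The solution of \eqref{P} from $z^*$ with the same control remains in $\mathcal R$. By \eqref{stay}, it solves \eqref{quot} as long as it stays in $U$. By uniqueness for \eqref{quot}, it follows the given trajectory and never leaves $U$. Thus $O\subset U\cap\mathcal R$.
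\end{proof}

\subsection{Absorption in Finite Time}

Let $Z$ be the space of vectors which vanish on $B$ and have zero sum on each $V_l$.

\begin{Le}\label{sticky}
After replacing $O$ by a nonempty open subset, we have $\psi_z(d)\geq c\|d\|$ for all $z\in O$ and $d\in Z$.
\end{Le}

\begin{proof}
Continue heating from $z\in O$. By \eqref{stay}, the solution remains in $\Delta$ for a short time. During this time $\eta(t)$ is constant on each of $V_1,\dots,V_r$ for a.e.\ $t$. Since $\partial\varphi$ is locally bounded and has closed graph, some element of $\partial\varphi(z)$ has the same property. This element is orthogonal to $Z$, so $\psi_z\geq0$ on $Z$.

For $l\geq1$ and $S\subset V_l$, put
\[
\theta:=\#S/\#V_l,\qquad d_S:=\one_S-\theta\one_{V_l}\in Z.
\]
Suppose that $\emptyset\neq S\neq V_l$. By Lemma \ref{heat}, we can choose $j<l$ with $E_{jl}\neq\emptyset$. Let $E_1:=\{e\in E_{jl};\ e^-\subset S\}$ and $E_2:=E_{jl}\setminus E_1$. The function $y\mapsto\psi_y(d_S)$ is analytic on the convex set $\Omega$. By \eqref{psi}, its only term depending on $y_j$ is
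\[
\big(\theta w(E_2)-(1-\theta)w(E_1)\big)(y_j-y_l)^{p-1}.
\]
The coefficient is nonzero. This is clear if $E_1$ or $E_2$ is empty, and follows from \eqref{NR} otherwise. Hence the zero set of this function is nowhere dense. We can therefore find $z\in O$ with $\psi_z(d_S)>0$ for all such $l$ and $S$.

For $d\in Z$, put $S_l(s):=\{i\in V_l;\ d_i>s\}$. Then
\[
d=\sum_{l\geq1}\int_\R d_{S_l(s)}\,ds,\qquad
\psi_z(d)=\sum_{l\geq1}\int_\R\psi_z(d_{S_l(s)})\,ds .
\]
The second identity holds because each $e^\pm$ lies in one level set of $z$, and a vertex which maximizes or minimizes $d$ on $e^\pm$ does the same for every $d_{S_l(s)}$. Thus $\psi_z>0$ on $Z\setminus\{0\}$. Continuity and compactness of the unit sphere of $Z$ give the assertion near $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $p>2$]
Let $\mathcal N_k$ be the set of states sent to $0$ by a move of duration $k$ and slope at most $k$. It is closed by the Ascoli--Arzel\`a theorem and Lemma \ref{comp}. Proposition \ref{return} gives $O\subset\bigcup_{k\in\mathbb N}\mathcal N_k$. By Baire's theorem, we may shrink $O$ so that $O\subset\mathcal N_k$ for one $k$.

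Fix $z=\Phi_u(0)\in O$, and let $P$ be the orthogonal projection onto $\Delta$. For small $x_0$ with $Hx_0=0$, put $x(t):=\Theta_t(\Phi_u(x_0))$. Then $Hx(t)=Hz$. By \eqref{nonexp}, $\|x(0)-z\|_\infty\leq\|x_0\|_\infty$ and $x'$ is bounded uniformly in $x_0$. Hence there is $\tau>0$, independent of the small $x_0$, such that $Px(t)\in O$ on $[0,\tau]$.

The difference $d:=x-Px$ belongs to $Z$. Monotonicity of $\partial\varphi$ and Lemma \ref{sticky} yield
\[
\frac12\frac{d}{dt}\|d\|^2=-\eta\cdot d\leq-\psi_{Px}(d)\leq-c\|d\|\qquad\text{a.e. on }[0,\tau].
\]
If $x_0$ is small enough, then $d(\tau)=0$, and so $x(\tau)\in O\subset\mathcal N_k$.

We have found $\delta,T_0>0$ such that every $x_0$ with $Hx_0=0$ and $\|x_0\|\leq\delta$ can be steered to $0$ in time $T_0$. By \eqref{scale}, the same holds for $\|x_0\|\leq\lambda\delta$ in time $\lambda^{2-p}T_0$. For an arbitrary initial state, first bring the controlled coordinates linearly to zero in time $T/2$. Then use this result with a sufficiently large $\lambda$, and extend the control by zero.
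\end{proof}

\section{Null Controllability for $1<p\leq2$}

For $p\leq2$ large amplitudes do not shorten time in \eqref{scale}, so we use a different construction. In this section $1<p\leq2$, and the weights are arbitrary until Lemma \ref{full}.

\subsection{Definition of Realizable Pairs}

Let $\Pi$ be a partition of $V$ in which each controlled vertex forms a cell by itself. Let $\Delta_\Pi$ be the space of vectors constant on cells. The orthogonal projection $P_\Pi$ onto $\Delta_\Pi$ takes averages over cells and commutes with $Q$. Let $W$ be a subspace with $\R^B\subset W\subset\Delta_\Pi$, and put
\[
A_\zeta(y):=P_\Pi y+\zeta\qquad(\zeta\in W).
\]
We call $(\Pi,W)$ \emph{realizable} if there is $k$ with the following property. For every $L\geq2$ and every $\zeta\in W$ with $\|\zeta\|_\infty\leq L$, some move $u$ of duration at most $1/L$ and slope at most $L^k$ satisfies
\begin{equation}\label{real}
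\|\Phi_u(y)-A_\zeta(y)\|_\infty\leq1/L\qquad\text{whenever }\|y\|_\infty\leq L .
\end{equation}
It suffices to check this for large $L$, since $k$ can be increased. The constants in this section are independent of $L$.

The partition into singletons, together with $W=\R^B$, is realizable. Indeed, take $u(t)=L^3t\zeta$ on $[0,L^{-3}]$. By \eqref{nonexp}, the free coordinates have velocity $O(L)$, so they change by $O(L^{-2})$.

We shall use the following \emph{composition rule}. Let $(\Pi,W)$ be realizable and fix $j\geq1$. Let $\Psi$ be a composition of waits of total duration at most $1/(2L)$ and of at most $L^j$ maps $A_\zeta$ with $\zeta\in W$ and $\|\zeta\|_\infty\leq L^j$. Then some move $u$ of duration at most $1/L$ and slope at most $L^{3jk}$ satisfies
\[
\|\Phi_u(y)-\Psi(y)\|_\infty\leq1/(2L)\qquad\text{whenever }\|y\|_\infty\leq L.
\]
To see this, note that all intermediate states of the composition have maximum norm at most $L':=2L^{2j}$. Replace each $A_\zeta$ by the move given by \eqref{real} for $L'$. By \eqref{nonexp}, the total error is at most $L^j/L'\leq1/(2L)$. The added duration obeys the same bound.

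\subsection{Merging of Vertices and New Directions}

Fix a realizable pair $(\Pi,W)$ and $\xi\in W$. Put $R:=L^{2+3/(p-1)}$ and
\[
K_{\xi,\sigma}:=A_{-R\xi}\circ\Theta_{\sigma R^{1-p}}\circ A_{R\xi}.
\]
The wait in this composition lasts at most $\sigma L^{-3}$.

\begin{Le}\label{kick}
Let $L$ be large, $0\leq\sigma\leq L^2$, $y\in\Delta_\Pi$ and $\|y\|_\infty\leq L^2$. Then there is $g\in\partial\varphi(\xi)$ such that
\[
K_{\xi,\sigma}(y)=y-\sigma QP_\Pi g+O(\sigma L^{-3}),\qquad g\cdot y\geq\psi_\xi(y)-C\sigma ,
\]
with constants independent of $y$ and $\sigma$.
\end{Le}

\begin{proof}
Let $z$ be small. If $f_e(\xi)>0$, then $e^+(\xi+z)$ consists of the maximizers of $z$ on $e^+(\xi)$, and $e^-(\xi+z)$ of its minimizers on $e^-(\xi)$. In the representation \eqref{sub} of $\eta\in\partial\varphi(\xi+z)$, replace $f_e(\xi+z)$ by $f_e(\xi)$. We obtain $g\in\partial\varphi(\xi)$ with
\begin{equation}\label{near}
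g\cdot z=\psi_\xi(z),\qquad\|\eta-g\|\leq C\|z\|^{p-1}.
\end{equation}

The function $y(s):=\Theta_{sR^{1-p}}(R\xi+y)-R\xi$ satisfies
\[
y'(s)\in-Q\,\partial\varphi\big(\xi+y(s)/R\big),\qquad y(0)=y.
\]
By \eqref{nonexp}, $\|\xi+y(s)/R\|_\infty\leq\|\xi\|_\infty+1$. Hence $\|y(s)-y\|\leq C\sigma$ and $\|y(s)/R\|^{p-1}\leq CL^{-3}$ on $[0,\sigma]$. By \eqref{near}, $y'(s)$ lies within $CL^{-3}$ of the compact convex set
\[
\{-Qg;\ g\in\partial\varphi(\xi),\ g\cdot y\geq\psi_\xi(y)-C\sigma\}.
\]
The same is then true of its mean over $[0,\sigma]$. Since $K_{\xi,\sigma}(y)=P_\Pi y(\sigma)$, the assertion follows.
\end{proof}

Call $\xi\in W$ \emph{regular} if $\xi_i=\xi_j$ implies $\zeta_i=\zeta_j$ for all $\zeta\in W$. Regular vectors are dense in $W$. For regular $\xi$, let $\Pi'$ be the finest coarsening of $\Pi$ such that each set $e^\pm(\xi)$ with $f_e(\xi)>0$ lies in one cell. Regularity gives $W\subset\Delta_{\Pi'}$. Since $\R^B\subset W$, the controlled vertices remain singletons. By \eqref{sub}, the set $P_{\Pi'}\partial\varphi(\xi)$ consists of a single vector $v(\xi)$.

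\begin{Pro}\label{enlarge}
If $(\Pi,W)$ is realizable and $\xi\in W$ is regular, then $(\Pi',W+\R v(\xi))$ is realizable.
\end{Pro}

\begin{proof}
Write $P=P_\Pi$, $P'=P_{\Pi'}$ and $v=v(\xi)$. We first show that $(\Pi',W)$ is realizable. With $\osc=\max-\min$, the function
\[
\psi_\xi(y)+\psi_{-\xi}(y)=\sum_{e\in E}w(e)f_e(\xi)^{p-1}\big(\osc_{e^+(\xi)}y+\osc_{e^-(\xi)}y\big)
\]
is a seminorm on $\Delta_\Pi$ with kernel $\Delta_{\Pi'}$. It is therefore at least $c\|y-P'y\|$ on $\Delta_\Pi$.

Let $\sigma=L^{-3}$ and $\hat y:=K_{-\xi,\sigma}(K_{\xi,\sigma}(y))$, where $y\in\Delta_\Pi$ and $\|y\|_\infty\leq L^2/2$. Lemma \ref{kick} gives a vector $g\in\partial\varphi(\xi)+\partial\varphi(-\xi)$ with
\[
\hat y=y-\sigma QPg+O(\sigma^2),\qquad g\cdot y\geq c\|y-P'y\|-C\sigma .
\]
Here $P'g=v-v=0$, and in particular $QPg=Pg$. Put $d=y-P'y$ and $\hat d=\hat y-P'\hat y$. Since $Pg\cdot d=g\cdot y$, we obtain for large $L$
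\begin{gather*}
\hat y=y+O(\sigma),\qquad P'\hat y=P'y+O(\sigma^2),\\
\|\hat d\|^2\leq\|d\|^2-2c\sigma\|d\|+C\sigma^2(1+\|d\|)\leq\|d\|^2-c\sigma\|d\|+C\sigma^2 .
\end{gather*}
Thus $\|d\|$ decreases by at least $c\sigma/4$ when it exceeds a fixed multiple of $\sigma$. Otherwise it remains $O(\sigma)$.

Now let $\|y\|_\infty\leq L$. Start from $A_0(y)=Py$ and repeat this double step $\lceil C_1L/\sigma\rceil$ times, where $C_1$ is a sufficiently large constant. All states are $O(L)$, so the preceding estimates apply throughout. At the end, $d=O(\sigma)$ and the projection by $P'$ has changed by $O(L\sigma)$. The result is therefore $P'y+O(L^{-2})$. We have used $O(L^4)$ steps and a total wait of $O(L^{-2})$. Finally, apply $A_\zeta$ with $\zeta\in W$, which gives $P'y+\zeta+O(L^{-2})$. By the composition rule, $(\Pi',W)$ is realizable.

Next define $A_\zeta$ and $K_{\pm\xi,\sigma}$ with $\Pi'$ in place of $\Pi$. Since $Hv\in W$, every element of $W+\R v$ with maximum norm at most $L$ has the form $\zeta\pm\sigma Qv$, where $\zeta\in W$, $\sigma\geq0$ and $\|\zeta\|+\sigma\leq CL$. For $\|y\|_\infty\leq L$, Lemma \ref{kick} applied to $P'y$ gives
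\[
A_\zeta(K_{\mp\xi,\sigma}(y))=P'y+\zeta\pm\sigma Qv+O(L^{-2}).
\]
The wait is $O(L^{-2})$, so the composition rule completes the proof.
\end{proof}

Each nontrivial application of Proposition \ref{enlarge} lowers the number of cells or raises $\dim W$. After finitely many steps we reach a realizable pair which is \emph{saturated}, in the sense that $\Pi'=\Pi$ and $v(\xi)\in W$ for every regular $\xi\in W$.

\subsection{Saturated Pairs for Generic Weights}

Let $\Gamma$ be a connected multigraph without loops, with a root and $k$ other nodes, where $1\leq k\leq N$. Suppose that its edges are labeled by distinct elements of $E$ and that each non-root node $S$ has a mass $\mu_S\in\{1,\dots,N\}$. For $\zeta\in\R^k$, extended by zero at the root, put
\begin{equation}\label{LG}
(\mathcal L_\Gamma\zeta)_S:=\frac1{\mu_S}\sum_{S'}\ \sum_{e\text{ joins }S,S'}w(e)(\zeta_S-\zeta_{S'}).
\end{equation}
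For positive weights, $\mathcal L_\Gamma$ is invertible by the maximum principle. The next lemma is a version with masses of the generic controllability of linear networks \cite{GR}.

\begin{Le}\label{Kalman}
The polynomial $\mathcal P_\Gamma(w):=\det(\one,\mathcal L_\Gamma\one,\dots,\mathcal L_\Gamma^{k-1}\one)$, where $\one=(1,\dots,1)\in\R^k$, is not identically zero.
\end{Le}

\begin{proof}
By setting some weights equal to zero, we may assume that $\Gamma$ is a tree. We find positive weights with $\mathcal P_\Gamma\neq0$ by induction on $k$. The case $k=1$ is trivial.

For $k>1$, remove a non-root leaf and choose such weights on the remaining tree $\Gamma'$. If the removed edge has weight zero, then $\mathcal L_\Gamma=\mathcal L_{\Gamma'}\oplus0$. A nonzero polynomial $\rho$ with $\rho(\mathcal L_\Gamma)\one=0$ vanishes at $0$ and is divisible by the characteristic polynomial of the invertible matrix $\mathcal L_{\Gamma'}$. Its degree is therefore at least $k$, so $\mathcal P_\Gamma\neq0$. This remains true when the removed edge has a small positive weight.
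\end{proof}

We define $\mathcal P$ as the product of the finitely many polynomials $\mathcal P_\Gamma$.

\begin{Le}\label{full}
Assume \eqref{NR} if $p<2$, and $\mathcal P(w)\neq0$ if $p=2$. Then every saturated pair satisfies $W=\Delta_\Pi$.
\end{Le}

\begin{proof}
Let $V^*\supset B$ be the union of the cells $S$ with $\one_S\in W$, and suppose that $V^*\neq V$. Let $W_0$ be the space of elements of $W$ which vanish on $V^*$. Multiplication by $\one_{V\setminus V^*}$ maps $W$ into $W_0$.

Choose a regular $\xi\in W$ so close to $\one_{V^*}$ that all its values on $V^*$ exceed all its other values. For $s\geq0$ and small $\zeta\in W_0$, the coordinates of $\xi+s\one_{V^*}+\zeta$ are ordered in the same way as those of $\xi$. This vector is thus regular and has the same sets $e^\pm$.

Form a multigraph with root $V^*$, whose other nodes are the cells $S$ outside $V^*$, with masses $\#S$. Each $e\not\subset V^*$ with $f_e(\xi)>0$ gives an edge between the nodes containing $e^+$ and $e^-$. These nodes are well defined because the pair is saturated. Let $E_S$ be the set of edges joining $S$ to the root. Let $\omega$ be the vector equal to $w(E_S)/\#S$ on each such $S$ and to zero on $V^*$. Since $G$ is connected, $\omega\neq0$.

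Differentiate $v(\xi+s\one_{V^*}+\zeta)\in W$ with respect to $s$. We find that $W_0$ contains the vector whose value on each cell $S$ outside $V^*$ is
\begin{equation}\label{ds}
\frac1{\#S}\sum_{e\in E_S}w(e)\big(s+f_e(\xi)-\zeta_S\big)^{p-2}.
\end{equation}
Multiplying by $s^{2-p}$ and letting $s\to\infty$, we get $\omega\in W_0$.

Let $p<2$. Differentiate \eqref{ds} with respect to $\zeta$ at $0$, multiply by $s^{3-p}$ and let $s\to\infty$. This gives $\omega\zeta\in W_0$ for all $\zeta\in W_0$. Hence $\rho(\omega)\in W_0$ for every polynomial with $\rho(0)=0$. By \eqref{NR}, the nonzero values of $\omega$ on different cells are distinct. So $\one_S\in W$ for some cell $S$ outside $V^*$, which is a contradiction.

Let $p=2$, and let $\Gamma$ be the component of the root. Identify $\R^k$ with the elements of $\Delta_\Pi$ supported on the non-root nodes of $\Gamma$. For small $\zeta\in W_0\cap\R^k$, we have
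\[
\mathcal L_\Gamma\zeta=\one_{V\setminus V^*}\big(v(\xi+\zeta)-v(\xi)\big)\in W_0 .
\]
Thus $W_0\cap\R^k$ is invariant under $\mathcal L_\Gamma$, and it contains $\omega=\mathcal L_\Gamma\one$. Since $\mathcal L_\Gamma$ is invertible and $\mathcal P_\Gamma(w)\neq0$, this space is all of $\R^k$. We have the same contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $1<p\leq2$]
By Lemma \ref{full}, some pair $(\Pi,\Delta_\Pi)$ is realizable. Take $\zeta=-P_\Pi y$ in \eqref{real}. We see that each $y$ with $\|y\|_\infty\leq L$ can be sent to a state of maximum norm at most $1/L$, by a move of duration at most $1/L$ and slope at most $L^k$.

Let $p<2$, and apply this to $x_0$ with $L$ large. Then bring the controlled coordinates linearly to zero in time $1/L$. By \eqref{nonexp}, the maximum norm stays at most $1/L$. From then on take $a=0$. By \eqref{poin}, $(\|x\|^2)'\leq-2c\|x\|^p$, so $x$ vanishes after a further time $O(L^{p-2})$. The total time is less than $T$ for large $L$.

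Let $p=2$. We may assume $T\leq1$. By \eqref{scale}, for any state $y$ and any $L\geq2$, some move of duration at most $1/L$ and slope at most $L^k\|y\|_\infty$ reduces the maximum norm to at most $\|y\|_\infty/L$. Apply such moves successively with $L=2^j/T$, $j=1,2,\dots$. Their total duration $T'$ is at most $T$, and the $j$-th slope is at most
\[
2^{jk-j(j-1)/2}\,T^{-k}\|x_0\|_\infty\leq CT^{-k}\|x_0\|_\infty .
\]
They therefore form a Lipschitz control on $[0,T']$ with the asserted bound. The states at the ends of the moves tend to zero, so $x(T')=0$ by continuity.

In both cases we extend the control by zero up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{layer}]
Let $D_0,\dots,D_r$ be the nonempty layers. Let $\Pi_k$ consist of $D_0,\dots,D_k$ and singletons, and let $W^k$ be spanned by $\one_{D_0},\dots,\one_{D_k}$. The pair $(\Pi_0,W^0)$ is realizable.

Suppose that $(\Pi_k,W^k)$ is realizable with $k<r$. A vector $\xi\in W^k$ with positive, strictly decreasing values on $D_0,\dots,D_k$ is regular. The hyperedges with $f_e(\xi)>0$ are those which meet both $D_j$ and $D_{j+1}$ for some $j\leq k$. For them, $e^+(\xi)=e\cap D_j$ and $e^-(\xi)=e\cap D_{j+1}$. The hypothesis therefore gives $\Pi_k'=\Pi_{k+1}$. Moreover, $v(\xi)$ belongs to $W^{k+1}$ and is negative on $D_{k+1}$. By Proposition \ref{enlarge}, $(\Pi_{k+1},W^{k+1})$ is realizable.

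Since $W^r=\Delta_{\Pi_r}$, the preceding proof applies.
\end{proof}

\section{Approximate Null Controllability for Arbitrary Weights}

\begin{proof}[Proof of Theorem \ref{reset}]
Follow a heating solution on $[0,1]$, and then return to zero by Proposition \ref{return}. This gives a move $u$ of duration $\tau$ and a solution $\bar x$ with $\bar x(0)=\bar x(\tau)=0$.

All coordinates of $\bar x(t)$ are positive for a.e.\ $t\in(0,1)$. Indeed, let $S\subset I$ be the zero set of $\bar x(t)$ at a time where the equation holds. Since $\bar x\geq0$ on $[0,1]$, we have
\[
0=\one_S\cdot\bar x'(t)=\sum_{e\cap S\neq\emptyset}w(e)f_e(\bar x(t))^{p-1}.
\]
By connectedness, $S$ is empty.

For any solution with control $u$, the definition of the subdifferential and \eqref{poin} give
\[
\frac12\frac d{dt}\|Qx\|^2=-\eta\cdot(x-u)\leq\varphi(u)-\varphi(x)\leq C-c\|Qx\|^p .
\]
Since $p>2$, there is $M>0$ such that $\|\Phi_u(y)\|\leq M$ for all $y\in\ker H$. We claim that
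\begin{equation}\label{theta}
\theta:=\sup\big\{\|\Phi_u(y)\|/\|y\|;\ y\in\ker H,\ 0<\|y\|\leq M\big\}<1 .
\end{equation}

Monotonicity gives $\theta\leq1$. Suppose that the ratio tends to $1$ along a sequence $y^k$, with solutions $x^k$ and sections $\eta^k$. Put
\[
\delta_k:=\|y^k\|,\qquad z^k:=(x^k-\bar x)/\delta_k,\qquad
\mathcal D_k:=(\eta^k-\bar\eta)\cdot(x^k-\bar x)\geq0 .
\]
Then $\|z^k(t)\|$ is nonincreasing and $\int_0^\tau\mathcal D_k\,dt=o(\delta_k^2)$. We may assume that $z^k(0)\to z$, where $\|z\|=1$ and $Hz=0$.

We first show that $z^k\to z$ uniformly on $[0,\tau]$. Let $\rho(s):=\prod_{i\in V}(s-z_i)^2$. For large $\kappa$, the function $2\kappa s+\rho'(s)$ is nondecreasing on $[-1,1]$ and vanishes at $0$. By \eqref{acc}, $\kappa\|z^k\|^2+\sum_i\rho(z_i^k)$ is nonincreasing. Hence
\[
\sum_i\rho(z^k_i(t))\leq\sum_i\rho(z_i^k(0))+\kappa\big(1-\|z^k(\tau)\|^2\big)\to0 .
\]
Each continuous function $z_i^k$ thus stays near the finite set of roots of $\rho$. It must therefore stay near $z_i$.

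Let $S\subset I$ be a level set of $z$ with nonzero value. For large $k$, uniform convergence gives
\[
|(\one_i-\one_j)\cdot\one_S|\leq C|z_i^k(t)-z_j^k(t)|\qquad\text{for all }i,j,t.
\]
Fix $e$, and write $f=f_e(x^k)$ and $\bar f=f_e(\bar x)$. For $i\in e^+(\bar x)$ and $j\in e^-(\bar x)$, we have $\delta_k|z^k_i-z^k_j|\leq|f-\bar f|+f-(x_i^k-x_j^k)$. Taking convex combinations, we obtain
\[
\delta_k|\bar b_e\cdot\one_S|\leq C\big(|f-\bar f|+f-\bar b_e\cdot x^k\big).
\]
On the other hand, the contribution of $e$ to $\mathcal D_k$, divided by $w(e)$, is at least
\[
(f^{p-1}-\bar f^{p-1})(f-\bar f)+\bar f^{p-1}(f-\bar b_e\cdot x^k).
\]
The first term is at least $\bar f^{p-2}(f-\bar f)^2$, and the second is nonnegative. Since $\bar f$ is bounded, it follows that
\[
\int_0^\tau|\bar\eta\cdot\one_S|\,dt\leq\frac C{\delta_k}\int_0^\tau\big(\mathcal D_k^{1/2}+\mathcal D_k\big)dt\to0 .
\]
Thus $\one_S\cdot\bar x\equiv0$. This contradicts the positivity of $\bar x$ and proves \eqref{theta}.

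After $j$ repetitions of $u$, every state in $\ker H$ has norm at most $M\theta^{j-1}$. Apply \eqref{scale} with $\lambda=(j\tau/T)^{1/(p-2)}$. We obtain a control on $[0,T]$ for which $\|x(T)\|\leq\lambda M\theta^{j-1}$ for all $x_0\in\ker H$. This bound tends to zero as $j\to\infty$.
\end{proof}

\begin{Rem}\label{rem1}
Theorem \ref{main} needs a condition on the weights. Let $V=\{1,2,3\}$ and $B=\{3\}$, with edges $\{1,3\}$ and $\{2,3\}$ of weight $1$, and put $d=x_1-x_2$. If $p\geq2$, then $|d'|\leq C|d|$ along each solution, so a nonzero $d$ never vanishes. If $p\leq2$, then $|d'|\leq2|d|^{p-1}$ for all controls, so a sufficiently large $d$ cannot be made small in a given time. Hence Theorem \ref{reset} also fails for $p\leq2$. For $p=1$, the free coordinates have bounded speed, and null controllability in a fixed time is impossible for any weights.
\end{Rem}

\begin{Rem}\label{rem2}
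Suppose that the free vertices $1$ and $2$ lie in the same hyperedges, and replace $\varphi$ by \eqref{clique} with $p,q\geq2$. The resulting equation is locally Lipschitz and invariant under the exchange of $1$ and $2$. By backward uniqueness, $x_1(T)=x_2(T)$ forces $x_1(0)=x_2(0)$. The same holds for the penalized equation used in \cite{FIU2}. Thus, when $x_1(0)\neq x_2(0)$, the terminal constraint $x(T)=0$ is infeasible for all these approximations. Under the hypotheses of Theorem \ref{main}, it is feasible for \eqref{P}.
\end{Rem}

\appendix
\section{Appendix: Controllability to Arbitrary States}

We call \eqref{P} \emph{approximately controllable in time $T$} if, for each $x_0$, the final states $x(T)$ given by Lipschitz controls are dense in $\R^N$. A \emph{balanced pair} consists of disjoint nonempty sets $U^+,U^-\subset I$ such that every hyperedge meets both of them or neither. The absence of such a pair is the $L$-matrix condition for the incidence pattern of the free vertices; see \cite{KLM} for this condition and its complexity for general sign patterns.

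\begin{Th}\label{color}
Let $G$ be connected, with arbitrary weights, and let $p>1$.
\begin{enumerate}
\item[(i)] If there is a balanced pair, then \eqref{P} is not approximately controllable in any time.
\item[(ii)] Assume that each hyperedge contains exactly one controlled vertex and that each controlled vertex lies in exactly one hyperedge. If there is no balanced pair, then \eqref{P} is approximately controllable in every time.
\item[(iii)] For fixed $p$ and $T$, deciding approximate controllability is coNP-hard, even for unit weights and hyperedges with at most four vertices.
\end{enumerate}
\end{Th}

\begin{proof}
(i) Put $\delta(t):=\min_{U^+}x(t)-\max_{U^-}x(t)$. While $\delta>0$, no vertex of $U^+$ belongs to any $e^-(x)$, and no vertex of $U^-$ belongs to any $e^+(x)$. Hence $\delta$ is nonincreasing while it is positive. If $x_0=0$, then $\delta\leq0$ at all times, so $\one_{U^+}-\one_{U^-}$ cannot be approached.

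(ii) Write $y\rightsquigarrow z$ if $\Phi_{u_k}(y)\to z$ for some moves $u_k$ whose durations tend to zero. This relation is transitive by \eqref{nonexp}. Fast linear moves show that it holds whenever $Qy=Qz$.

Let $j$ be the controlled vertex of $e$, put $e^\circ:=e\setminus\{j\}$, and let $\kappa\in\R$. We claim that $y\rightsquigarrow z$ if $z$ is obtained from $y$ by replacing $y_i$ by $\max\{y_i,\kappa\}$ for all $i\in e^\circ$. We may assume $\kappa>\min_{e^\circ}y$.

Consider $y(s):=\Theta_{sR^{1-p}}(y+R\one_j)-R\one_j$. By \eqref{nonexp}, its derivative is bounded uniformly in $R\geq1$. Since $j$ lies only in $e$, formula \eqref{sub} gives
\[
y'(s)\in w(e)\conv\{\one_i;\ i\text{ minimizes }y(s)\text{ on }e^\circ\}+o(1)
\]
as $R\to\infty$, uniformly on bounded intervals. Without the error term, this is the subgradient flow of the convex function $-w(e)\min_{e^\circ}y$. Its solution replaces $y_i$ by $\max\{y_i,\ell(s)\}$ on $e^\circ$, where
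\[
\sum_{i\in e^\circ}(\ell(s)-y_i)_+=w(e)s .
\]
By monotonicity, $y(s)$ converges to this solution. Choose $s$ with $\ell(s)=\kappa$. The wait $sR^{1-p}$ tends to zero, and the translations by $\pm R\one_j$ can be approximated by arbitrarily fast linear moves. This proves the claim. By oddness, it also holds with $\min\{y_i,\kappa\}$.

Let $z$ be a target with distinct coordinates. We show by induction on $\#S$ that, for every $y$ and every $S\subset I$, there is $\hat y$ with $y\rightsquigarrow\hat y$ and $\hat y=z$ on $S$. The empty case is trivial.

For $S\neq\emptyset$, let $U^+$ and $U^-$ collect the maximizers and the minimizers of $z$ on the nonempty sets $e\cap S$. Both are nonempty, and both meet exactly the hyperedges which meet $S$. Since there is no balanced pair, they have a common vertex $i$. Thus $i$ minimizes $z$ on some $e\cap S$ and maximizes it on some $e'\cap S$. First arrange the values on $S\setminus\{i\}$ by induction. Then take the maximum with $z_i$ on $e^\circ$, followed by the minimum with $z_i$ on $(e')^\circ$. This gives $i$ the value $z_i$ and leaves $S\setminus\{i\}$ unchanged.

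Consequently $y\rightsquigarrow z$ for every $y$. Apply this to $y=\Theta_T(x_0)$, and precede each move of duration $\tau_k$ by a wait of duration $T-\tau_k$. By \eqref{nonexp}, the final states converge to $z$. Such targets are dense, which proves (ii).

(iii) It is NP-complete to decide whether a hypergraph $G_0$, with hyperedges of at most three vertices, has a two-coloring without monochromatic hyperedges (\cite{Lo}; see \cite[Problem SP4]{GJ}). We may assume that $G_0$ has at least two vertices. For each vertex $i$ of $G_0$, take two free vertices $i$ and $i'$. As hyperedges, take those of $G_0$, all sets $\{i,i'\}$, and all sets $\{i,j,j'\}$ with $i\neq j$. Add a new controlled vertex to each hyperedge and give it weight $1$. The resulting hypergraph is connected and has the form required in (ii).

Regard a balanced pair as a partial two-coloring. The sets $\{i,i'\}$ force $i$ and $i'$ to be either both uncolored or oppositely colored. At least one such pair is colored, and the sets $\{i,j,j'\}$ then force all of them to be colored. We thus obtain a proper two-coloring of $G_0$. Conversely, a proper two-coloring of $G_0$ gives a balanced pair, by coloring each $i'$ oppositely to $i$. By (i) and (ii), the system is approximately controllable if and only if $G_0$ is not two-colorable.
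\end{proof}

\end{document}
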